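# Worst-Case Rates for Varying-Coefficient Linear Models with Several Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adaptive varying-coefficient linear model, the coefficients depend on unknown linear combinations of the regressors. Fan, Yao and Cai determined when one such index is identifiable. We ask how much identifiability guarantees when there are $k$ unknown indices.

Consider a twice continuously differentiable regression function on a ball in $\mathbb R^d$ with a unique $k$-dimensional index space. Take independent observations, normal errors, and a known design density bounded above and away from zero. The local minimax rate for the index space is then $n^{-1/(2L)}$, where $L$ depends on the function. We prove that $L\le 3^{(k+1)^2}$ for every $d>k$. For all large $k$ and all $d\ge 2k$, we construct an identifiable cubic polynomial with $L\ge 2^{ck^2}$, where $c>0$ is absolute. The worst exponent is therefore $2^{\Theta(k^2)}$. The largest finite number of $k$-dimensional index spaces of one function is also $2^{\Theta(k^2)}$.

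**Keywords:** identifiability; isotropic subspace; local minimax rate; Łojasiewicz exponent; quadratic matrix equations; varying-coefficient linear models.

## 1 Introduction

Index models make multivariate regression tractable by confining the nonlinearity to a few directions. Fan, Yao and Cai (2000) studied a linear model whose coefficients depend on one unknown linear combination of its own regressors. Their Theorem 1(ii) says that this direction is unique, except for certain quadratic surfaces. In their §4 they proposed using more indices. For computational reasons they treated only a second index that is known.

With $k$ unknown indices the model reads

$$
g(x)=g_0(\beta_1^Tx,\ldots,\beta_k^Tx)+\sum_{j=1}^d g_j(\beta_1^Tx,\ldots,\beta_k^Tx)\,x_j . \tag{1.1}
$$

The parameter of interest is the *index space* spanned by $\beta_1,\ldots,\beta_k$. One may hope that, whenever this space is unique, it can be estimated at a rate that deteriorates only moderately with $k$.

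We show that this fails. For large $k$, there is a cubic polynomial with a unique index space for which no estimator improves on the local minimax rate $n^{-2^{-ck^2}}$. We also show that, apart from the value of $c$, no identifiable $C^2$ function is worse, however many regressors there are. The sampling assumptions are given in §3.

Standard tools give neither bound. The usual chain of repeated squarings spends at least one index on each squaring, so its exponent is only $2^{O(k)}$. Our construction performs order $k^2$ successive squarings with $k$ indices. In the other direction, effective Łojasiewicz inequalities give $2^{O(k(d-k))}$, which grows with $d$. We remove that dependence.

Earlier work is reviewed in §2. The results are stated in §3, and §4 adds a known index. Small examples appear in §5. Proofs are in the Appendix.

## 2 Overview of related work

### 2.1 Index estimation

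For one index, Xia and Li (1999) developed asymptotic theory, and Lu, Tjøstheim and Yao (2007) proved root-$n$ consistency under regularity conditions. Ma and Song (2015) studied a related model in which each coefficient has its own index. We know of no earlier determination of the worst rate for (1.1) as a function of $k$.

### 2.2 Singular models and error bounds

Singular information leads to rates $n^{-1/(2L)}$ in parametric models (Rotnitzky *et al.*, 2000). For strongly identifiable univariate mixtures, $L$ grows linearly with the number of components (Heinrich and Kahn, 2018). Ho and Nguyen (2016) connected rates for Gaussian mixtures with polynomial equations. The passage from a modulus of continuity to a rate is standard (Donoho and Liu, 1991). Our contribution is the size of the modulus.

Gwoździewicz (1999) and Kollár (1999) bounded Łojasiewicz exponents at isolated real zeros. Repeated squaring is the classical source of large exponents, both there and for linear matrix inequalities (Sturm, 2000).

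The closest analogue of our lower bound that we know is in formal language theory. Consider a shortest word accepted by both a fixed context-free grammar and an $M$-state automaton. Its length is an order of vanishing for a bounded system of equations in $M\times M$ matrices with nonnegative coefficients. Pierre (1992) showed that the worst case is $\exp\{\Theta(M^2/\log M)\}$. Our matrix equations use transposition and cancellation, and lose no logarithm.

### 2.3 Isotropic subspaces

Index spaces turn out to be orthogonal complements of subspaces on which certain quadratic forms vanish. Debarre and Manivel (1998) counted such subspaces for general complex forms, and our Theorem 2(ii) is a consequence of their formula. Kazhdan and Polishchuk (2021) studied the intersection of the largest linear subspaces of one hypersurface.

For alternating forms, Bei *et al.* (2019) developed an analogy between isotropic subspaces and independent sets in graphs. In that spirit, Theorem 2(i) adapts an argument of Hajnal (1965). Lemma A.2 is a quantitative linear version of the reduction of Nemhauser and Trotter (1975).

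## 3 Varying-coefficient linear models with several indices

### 3.1 Approximation and identifiability

Let $1\le k<d$ and let $\Omega$ be the closed unit ball of $\mathbb R^d$. Let $X$ have a density $p$ on $\Omega$ that is bounded above and away from zero. Write $\|\cdot\|_2$ for the norm of $L^2(p)$. For a subspace $B$, let $P_B$ be the orthogonal projection onto it. Put $\rho(B,B')=\|P_B-P_{B'}\|$, in operator norm.

Throughout, $B$ has dimension $k$. Let $\mathcal F(B)$ consist of the square-integrable functions
$$f_0(P_Bx)+\sum_{j=1}^d f_j(P_Bx)x_j$$
with measurable coefficients. We call $B$ an *index space* of $g$ if $g\in\mathcal F(B)$. If there is exactly one, we denote it by $B_g$ and call $g$ *$k$-identifiable*.

Define
$$
\Delta_g(B)=\inf_{f\in\mathcal F(B)}\|g-f\|_2 .
$$
Thus $\Delta_g(B)^2$ is the excess value at $B$ of the population least-squares criterion. For $k$-identifiable $g$, let $L(g)$ be the infimum of the numbers $L>0$ such that, for some $C$,
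$$
\rho(B,B_g)^L\le C\,\Delta_g(B)\qquad\text{for all }B. \tag{3.1}
$$
Below, $c>0$ and $k_0$ are absolute constants.

**Theorem 1.** (i) For all $d>k\ge1$, every $k$-identifiable $g\in C^2(\Omega)$ satisfies
$$L(g)\le 3^{(k+1)^2}.$$

(ii) For all $k\ge k_0$ and $d\ge2k$, there is a $k$-identifiable polynomial $g$ of degree three with
$$L(g)\ge 2^{ck^2}.$$

The exceptional quadratics of Fan, Yao and Cai have two index directions. The next result shows what replaces the number two.

**Theorem 2.** (i) Suppose that $g\in C^2(\Omega)$ has finitely many $k$-dimensional index spaces. Then they lie in a common subspace of dimension at most $2k$, and there are at most $2\cdot3^{k^2-1}$ of them.

(ii) For all $k\ge k_0$ and $d\ge 2k$, there is a polynomial of degree three whose number of $k$-dimensional index spaces is finite and at least $2^{ck^2}$.

**Remark 1.** The constant $c$ supplied by the proofs is small, and we do not determine its best value. The functions in Theorem 1(ii) are specially constructed. They limit what identifiability can guarantee and are not claimed to be typical.

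### 3.2 Estimation

Suppose that we observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, with $Y_i=f(X_i)+\varepsilon_i$. The $X_i$ have the known density $p$. The errors are standard normal and independent of the $X_i$.

Fix smooth functions $\phi_1,\phi_2,\ldots$ with compact support in the interior of $\Omega$ and with dense span in $L^2(\Omega)$. Scale them so that $\sum_j\sup_x\|\nabla^2\phi_j(x)\|_F^2<\infty$, where $\|\cdot\|_F$ is the Frobenius norm. Put
$$
\widehat A_j=\frac1n\sum_{i=1}^n\frac{Y_i\,\nabla^2\phi_j(X_i)}{p(X_i)},\qquad
\widehat\Psi(B)^2=\sum_j\|P_{B^\perp}\widehat A_jP_{B^\perp}\|_F^2 . \tag{3.2}
$$
Let $\widehat B$ be a measurable minimizer of $\widehat\Psi$. Estimating averaged Hessians through integration by parts follows Li (1992).

Let $\mathcal U_n(g)$ be the set of $k$-identifiable $f$ with $\|f-g\|_2\le n^{-1/2}$.

**Theorem 3.** Let $g\in C^2(\Omega)$ be $k$-identifiable. Under the sampling model above,
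$$
\inf_{\widetilde B}\sup_{f\in\mathcal U_n(g)}E_f\,\rho(\widetilde B,B_f)
\;\asymp\;
\sup_{f\in\mathcal U_n(g)}E_f\,\rho(\widehat B,B_f)
\;\asymp\; n^{-1/\{2L(g)\}} .
$$
The infimum is over all estimators. The implied constants may depend on $g$, $p$ and $\{\phi_j\}$, but not on $n$.

By Theorems 1 and 3, the slowest local minimax rate over all dimensions and all $k$-identifiable $C^2$ functions is
$$
n^{-2^{-\Theta(k^2)}}\qquad(k\to\infty).
$$

**Remark 2.** The lower bound persists when $p$ is unknown. It compares $g$ with a single identifiable alternative, which is analytic when $g$ is a polynomial. The slow rate is therefore not caused by rough coefficient functions.

### 3.3 Outline of the construction

The polynomial of Theorem 1(ii) is obtained in four steps.

*Step 1.* A bounded number of quadratic equations in $M\times M$ matrices can be encoded with $O(M)$ indices. This provides order $M^2$ scalar unknowns, but entrywise multiplication is not among the available operations.

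*Step 2.* Expand a matrix in the clock-and-shift basis. Label the basis elements by real numbers $a\tau+b$, where $\tau$ is the golden ratio. Matrix multiplication adds labels, and a transposition followed by a conjugation multiplies them by $\tau$. Since $\tau^{-1}+\tau^{-2}=1$, one matrix product can form strict convex combinations of labels. It then squares the coefficient with the largest label.

*Step 3.* Increase every label by $O(1/M)$. Order $M^2$ rounds are needed to cross a box of side of order $M$.

*Step 4.* Delete the labels that leave the box. This can be done exactly with a bounded number of linear matrix equations.

The action of the Fourier and chirp matrices used in Step 2 is classical (Hannay and Berry, 1980). Strassen (1987) showed that one matrix product contains order $M^2$ scalar products in a limiting sense. That result motivated Step 2, although here exact equations are needed. Step 4 uses Bennett's (1973) idea of running a computation and then reversing it.

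## 4 Models with an additional known index

Let $U$ be a known index, and let $(X,U)$ have a density on $\Omega\times[0,1]$ that is bounded above and away from zero. Allow the coefficients to depend on $(P_Bx,u)$. For $k=1$ this is model (4.1) of Fan, Yao and Cai.

Theorems 1–3 hold unchanged. In Lemma A.1 and the proof of Theorem 3, take test functions of $(x,u)$, and take all derivatives and Taylor expansions in $x$ only. The other arguments concern only the span of the Hessians. The examples in the parts (ii) are regarded as functions that do not depend on $u$.

## 5 Examples

We identify a symmetric matrix $q$ with its quadratic form $q(v)$ and its bilinear form $q(v,w)$. For a linear space $\mathcal Q$ of forms and a subspace $V$, put
$$
\epsilon(V)=\max\{\|P_VqP_V\|:\ q\in\mathcal Q,\ \|q\|\le1\}.
$$
Call $V$ *isotropic* if $\epsilon(V)=0$. Let $\mathcal Q_g$ be the span of the Hessians $\nabla^2g(x)$, $x\in\Omega$. Lemma A.1 shows that $\Delta_g(B)\asymp\epsilon(B^\perp)$ for $\mathcal Q=\mathcal Q_g$, which makes small cases easy to compute.

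**Example 1.** Let $d=3$, $k=2$ and $g(x)=2x_2^2x_3-x_1x_3^2$. Then $\mathcal Q_g$ is spanned by $x_3^2$, $x_2x_3$ and $x_2^2-x_1x_3$. The only isotropic line is the first axis. At $(1,t,t^2)$ all three forms are $O(t^3)$. Conversely, when $x_1=1$, the forms control $x_3^2$ and $x_2^3=x_2(x_2^2-x_3)+x_2x_3$. Hence $L(g)=3$.

**Example 2.** In the setting of §4, let $x=(x_0,\ldots,x_k)$ and
$$
g(x,u)=\sum_{s=1}^{k-1}u^s(x_s^2-x_0x_{s+1})+u^kx_k^2 .
$$
This is the classical squaring chain. The only isotropic line is the $x_0$-axis. If $x_0=1$ and all $k$ forms are $O(\eta)$, backward substitution gives $x_s=O(\eta^{1/2^{k-s+1}})$. The point $x_s=t^{2^{s-1}}$ attains these bounds, so $L(g)=2^k$. With three unknown indices the rate is already $n^{-1/16}$.

## Appendix: Proofs

Implied constants may depend on the function or forms under discussion. The exception is bounds on the sizes of matrix systems and on numbers of coordinates and forms, where they are absolute.

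### A.1 Reduction to quadratic forms

For $f\in L^2$, put $A_j(f)=\int f\,\nabla^2\phi_j\,dx$. Define $\Psi_f$ as in (3.2), with $A_j(f)$ in place of $\widehat A_j$. Then
$$
\sup_B|\Psi_f(B)-\Psi_g(B)|\le C\|f-g\|_2,\qquad \Psi_f(B)=0\ \text{ for }f\in\mathcal F(B). \tag{A.1}
$$
The first statement follows from the Cauchy–Schwarz inequality. For the second, $f$ is affine on lines parallel to any $e\perp B$. Fubini's theorem gives $e^TA_j(f)e=0$, and polarization gives the claim.

For $g\in C^2(\Omega)$, define
$$
g_B(x)=g(P_Bx)+\nabla g(P_Bx)^T(x-P_Bx),
$$
which belongs to $\mathcal F(B)$.

**Lemma A.1.** Let $g\in C^2(\Omega)$ and $\mathcal Q=\mathcal Q_g$. Uniformly in $B$,
$$
\epsilon(B^\perp)\asymp\Psi_g(B)\asymp\Delta_g(B)\asymp\|g-g_B\|_2 .
$$
In particular, $B$ is an index space if and only if $B^\perp$ is isotropic. If $g$ is $k$-identifiable, then $1\le L(g)<\infty$ and
$$
\min\{\epsilon(B^\perp):\rho(B,B_g)=u\}\asymp u^{L(g)},\qquad 0<u\le1. \tag{A.2}
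$$

**Proof.** The matrices $A_j(g)=\int\phi_j\nabla^2g\,dx$ lie in $\mathcal Q_g$. A linear functional that annihilates them all annihilates every $\nabla^2g(x)$, by density and continuity. So finitely many of them span $\mathcal Q_g$, and $\epsilon(B^\perp)\le C\Psi_g(B)$.

By (A.1), $\Psi_g(B)\le C\Delta_g(B)\le C\|g-g_B\|_2$. Taylor's formula on the segment from $P_Bx$ to $x$ gives $|g(x)-g_B(x)|\le C\epsilon(B^\perp)$. This closes the chain.

For $k$-identifiable $g$, the left side of (A.2) is a positive semialgebraic function of $u$. Such a function is asymptotic to a constant times a rational power of $u$ as $u\downarrow0$, by its Puiseux expansion (Bochnak, Coste and Roy, 1998). Away from zero it is bounded below by compactness. The power is therefore $L(g)$. It is at least one because $\epsilon$ is Lipschitz. □

### A.2 Proof of Theorem 1(i)

Let $V$ be an isotropic subspace of the largest possible dimension $r=d-k$, and put $Z=V^\perp$. For a linear map $T:V\to Z$, let $V_T=\{v+Tv:v\in V\}$ be its graph. The next lemma controls all but $k^2$ entries of $T$.

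**Lemma A.2.** Let $K=3^{2k+1}$. There is a subspace $W\subset V$, of codimension at most $k$ in $V$, such that
$$
\|T|_W\|\le C\,\epsilon(V_T)^{1/K}\qquad\text{whenever }\|T\|\le1 .
$$

**Proof.** For a subspace $E\subset Z$, define
$$
N(E)=\{v\in V: q(e,v)=0\text{ for all }e\in E,\ q\in\mathcal Q\}.
$$
Among the subspaces maximizing $\dim E+\dim N(E)$, choose one of largest dimension and call it $Z_1$. Put $W=N(Z_1)$ and $Z_2=Z\cap Z_1^\perp$. Comparison with $E=0$ gives $\dim W\ge r-k$. Comparison with $Z_1+E$ gives
$$
\dim E+\dim\{W\cap N(E)\}<\dim W\qquad\text{for }0\ne E\subset Z_2. \tag{A.3}
$$

Suppose that the assertion fails. For each integer $m\ge2$, choose $T$ violating it with $C=m$, and put $\eta=\|T|_W\|/m$. Then $0<\eta\le1/m$ and $\epsilon(V_T)\le\eta^K$.

The maps $T'=T|_W$ and $T''=P_{Z_2}T$ have at most $2k$ nonzero singular values in total. Hence, for some $\theta=\eta^{3^i}$ with $0\le i\le2k$, none lies in $(\theta^3,\theta)$. We have $\epsilon(V_T)\le\theta^3$, and $\theta\to0$ as $m\to\infty$.

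Call a singular value *large* if it is at least $\theta$. Along a subsequence, $T'$ has a fixed number $a\ge1$ of large singular values, and $T''$ has a fixed number $b\ge0$. Define the following subspaces.

- $W_+$ is spanned by the right singular vectors of $T'$ with large values, and $W_-$ is its orthogonal complement in $W$.
- $E\subset Z_2$ is spanned by the left singular vectors of $T''$ with large values.
- $V_-$ is the orthogonal complement in $V$ of the corresponding right singular vectors of $T''$.

Thus $\|T|_{W_-}\|\le\theta^3$ and $\|T''|_{V_-}\|\le\theta^3$. Below, $q\in\mathcal Q$ has norm at most one.

*We first show that $a>b$.* This is clear if $b=0$. Otherwise, write a unit vector $e\in E$ as $T''v$ with $|v|\le1/\theta$. Since $q(V+Z_1,W)=0$, every unit vector $w\in W_-$ satisfies
$$
q(e,w)=q(v+Tv,w)=q(v+Tv,w+Tw)-q(v+Tv,Tw)=O(\theta^2).
$$
Pass to limits of $E$ and $W_-$ along a subsequence. We obtain a $b$-dimensional $E_\infty\subset Z_2$ with $\dim\{W\cap N(E_\infty)\}\ge\dim W-a$. Now (A.3) gives $a>b$.

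*We next construct an isotropic subspace that is too large.* For $v\in V_-$ and $w\in W_+$, put
$$
y=v+P_{Z_1}Tv+w .
$$
Using $q(V+Z_1,W)=0$ again,
$$
q(y)=q(v+Tv-T''v)=O(\theta^3)|v|^2 .
$$
Also $P_Vy=v+w$ and $(P_Z-TP_V)y=-T''v-Tw$. Therefore
$$
|v|\le|y|+|w|,\qquad \theta|w|\le2|y|+\theta^3|v| ,
$$
and so $|v|+|w|=O(|y|/\theta)$.

It follows that the vectors $y$ form a subspace of dimension $r-b+a>r$, on which $q(y)=O(\theta)|y|^2$. A limit of these subspaces is isotropic. This contradicts the maximality of $r$. □

We use the following theorem of Gwoździewicz (1999). If a real polynomial $F$ of degree $D$ in $m$ variables has an isolated zero at the origin, then $|x|^{(D-1)^m+1}\le C|F(x)|$ near the origin.

Let $g$ be $k$-identifiable and put $V=B_g^\perp$. An isotropic subspace of larger dimension would contain infinitely many of dimension $r$. So Lemma A.2 applies.

Put $T_1=TP_{V\cap W^\perp}$. Such maps form a space of dimension at most $k^2$. Choose bases $\{q_s\}$ of $\mathcal Q_g$ and $\{v_i\}$ of $V$, and let
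$$
F(T_1)=\sum_{s,i,j}q_s(v_i+T_1v_i,\,v_j+T_1v_j)^2 .
$$
This polynomial has degree at most four and vanishes only at zero. Near zero it is comparable to $\epsilon(V_{T_1})^2$. Hence, for small $T$,
$$
\|T_1\|^{3^{k^2}}\le C\epsilon(V_{T_1})\le C\{\epsilon(V_T)+\|T-T_1\|\}\le C\epsilon(V_T)^{1/K}.
$$
Together with Lemma A.2, this gives $\|T\|^{K3^{k^2}}\le C\epsilon(V_T)$. Here $K3^{k^2}=3^{(k+1)^2}$ and $\rho(V_T^\perp,B_g)\asymp\|T\|$. Lemma A.1 now yields (3.1) near $B_g$, and compactness yields it elsewhere. □

### A.3 Proof of Theorem 1(ii)

A *matrix system* is a set of equations in unknown complex matrices, possibly rectangular. Each equation sets to zero a sum of terms
$$
A_0X'A_1\qquad\text{or}\qquad A_0X'A_1X''A_2 .
$$
The $A_i$ are constant matrices. Each of $X'$ and $X''$ is an unknown or the transpose of one. The *order* of the system is the largest number of rows or columns that occurs. Its *length* is the number of unknowns plus the number of terms.

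The system is *$L$-flat* if zero is its only solution and there are values $\mathbf X(t)$ of the unknowns, with $\|\mathbf X(t)\|\asymp t$, at which every left-hand side is $O(t^L)$ as $t\downarrow0$.

Let $M\ge2$ be a power of two. A map $\mathcal L$ of matrices, depending on $M$, is *short* if it is described by a system of order $O(M)$ and length $O(1)$ in the following sense. For every value of one unknown $X$, the system has exactly one solution. This solution is polynomial in $X$, and one of its components is $\mathcal L(X)$. Sums and compositions of short maps are short.

Put $\omega=e^{2\pi\mathrm i/M}$. Define $De_j=\omega^je_j$ and $Se_j=e_{j+1}$, with indices modulo $M$. The matrices
$$W(a,b)=D^aS^b$$
form a basis of the $M\times M$ matrices as $(a,b)$ runs over the residues modulo $M$. A *box* is a product of two integer intervals, each with at most $M$ points. For a box $P$, let $\Pi_P$ be the coordinate projection, in this basis, onto the span of $\{W(a,b):(a,b)\in P\}$.

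The theorem follows from the next four lemmas.

**Lemma A.3.** The maps $\Pi_P$ are short, uniformly in the box $P$.

**Proof.** We first treat the map that keeps the entries $(i,j)$ with $i<j$ and sets the others to zero. Write $M=2^\mu$.

Consider matrices whose rows are indexed by binary words of length $\mu$, and whose columns are indexed by binary words of length at most $\mu$. There are $2M-1$ columns. Write $[x,y]$ for a matrix unit. Let $\mathcal J$ embed the $M\times M$ matrices in the columns of length $\mu$. Define a linear map by
$$
\mathcal N[\xi x,\xi y]=[x\xi,y],\qquad \xi\in\{0,1\},
$$
with all other units sent to zero. It deletes a common first letter from the column word and moves that letter to the end of the row word.

The map $\mathcal N$ is a sum of two maps $X\mapsto AXA'$, one for each $\xi$. The same holds for its adjoint $\mathcal N^*$. Since $\mathcal N$ is injective on the units that it does not annihilate, $\mathcal N^*$ reverses its steps. Both maps are nilpotent. Hence $(1-\mathcal N)^{-1}$ is short, through the equation $Y-\mathcal NY=X$. So is $(1-\mathcal N^*)^{-1}$.

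Let $\mathcal M$ keep the entries whose row word starts with 0 and whose column word starts with 1. Consider the short map
$$
\mathcal J^*(1-\mathcal N^*)^{-1}\,\mathcal M\,(1-\mathcal N)^{-1}\mathcal J . \tag{A.4}
$$
Let $x,y$ have length $\mu$, and let their longest common prefix have length $s$. Then
$$(1-\mathcal N)^{-1}[x,y]=\sum_{i=0}^s\mathcal N^i[x,y].$$
The map $\mathcal M$ annihilates the terms with $i<s$. It keeps the last term exactly when $x<y$. Finally, $\mathcal J^*(1-\mathcal N^*)^{-1}$ sends $\mathcal N^s[x,y]$ back to $[x,y]$. Thus (A.4) is the required truncation.

Placing an $M\times M$ matrix at an offset inside a $2M\times2M$ matrix shows that truncation to $i-j<h$ is short for every integer $|h|\le M$. Now $W(a,b)$ is supported on the entries with $i-j\equiv b$. Restricting $b$ to an interval modulo $M$ therefore restricts $i-j\in(-M,M)$ to at most three intervals. This is a signed sum of at most six truncations, so it is short.

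Let $F=(\omega^{jl})$ be the Fourier matrix. From $FSF^{-1}=D$ and $FDF^{-1}=S^{-1}$ we get
$$
F^{-1}W(a,b)^TF=W(b,a). \tag{A.5}
$$
So restricting $a$ to an interval is short as well. □

Let $\tau=(1+\sqrt5)/2$, and let $h_1=h_2=1,h_3=2,\ldots$ be the Fibonacci numbers.

**Lemma A.4.** Let $j\ge1$ be odd and put $H=h_{j+2}$. There is a $\tau^{H^2}$-flat matrix system of order $O(H)$ and length $O(1)$.

**Proof.** Choose a power of two $M$ with $16H\le M<32H$. Identify $(a,b)\in\mathbb Z^2$ with the real *label* $\gamma=a\tau+b$, and write $W_\gamma=W(a,b)$. Let $\doteq$ denote equality up to a factor of modulus one. Since $DS=\omega SD$, we have $W_\alpha W_\beta\doteq W_{\alpha+\beta}$.

*A product that averages labels.* Put $G=\operatorname{diag}(e^{\pi\mathrm il^2/M})_l$. As $M$ is even, $GSG^{-1}\doteq DS$. By (A.5), the invertible map
$$\Phi(X)=GF^{-1}X^TFG^{-1}$$
satisfies $\Phi W(a,b)\doteq W(a+b,a)$. Because $\tau^2=\tau+1$, this says that $\Phi W_\gamma\doteq W_{\tau\gamma}$.

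Define $X*Y=\Phi^{-1}(X)\,\Phi^{-2}(Y)$. This is a single term $A_0X^TA_1YA_2$, and
$$
W_\alpha*W_\beta\doteq W_{\tau^{-1}\alpha+\tau^{-2}\beta},\qquad \tau^{-1}+\tau^{-2}=1. \tag{A.6}
$$

*A small upward shift.* Since $j$ is odd,
$$
\delta:=\tau^{-j}=h_j\tau-h_{j+1},\qquad \delta':=\tau^{-j-1}=-h_{j+1}\tau+h_{j+2}.
$$
Consider the boxes
$$
P=\{0\le a<H,\ |b|\le2H\},\qquad P'=\{0\le a<H,\ |b|\le3H\}.
$$
For $\gamma=a\tau+b\in P$, exactly one of $\gamma+\delta$ and $\gamma+\delta'$ lies in $P'$. It is the first if $a<h_{j+1}$ and the second otherwise. Call it $\sigma(\gamma)$. Its first coordinate is at least $h_j$ in the first case and less than $h_j$ in the second. Hence $\sigma$ is injective, and
$$
\gamma<\sigma(\gamma)\le\gamma+\delta. \tag{A.7}
$$

*The system.* By Lemma A.3, the quadratic map
$$
Q(X)=\Pi_{P'}\{(W_\delta+W_{\delta'})\,\Pi_P(X*X)\}
$$
is short. We have $\tau^{-1}(a\tau+b)=b\tau+(a-b)$. For $\alpha,\beta\in P$, both coordinates of the label $\beta+\tau^{-1}(\alpha-\beta)$ in (A.6) therefore lie in $(-8H,8H)$. The same holds for $P+\delta$, $P+\delta'$ and $P'$. Distinct labels in this range remain distinct modulo $M$. Consequently, for $X=\sum_{\gamma\in P}x_\gamma W_\gamma$,
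$$
Q(X)=\sum_{\gamma\in P}\Bigg(\sum_{\substack{\alpha,\beta\in P\\ \tau^{-1}\alpha+\tau^{-2}\beta=\gamma}}c_{\alpha\beta}\,x_\alpha x_\beta\Bigg)W_{\sigma(\gamma)},\qquad |c_{\alpha\beta}|=1. \tag{A.8}
$$
Our system is
$$
X-\Pi_PX=0,\qquad (1-\Pi_{\{0\}})\{X-Q(X)\}=0, \tag{A.9}
$$
together with the equations describing the short maps in it. All auxiliary unknowns are uniquely determined polynomials in $X$ that vanish at $X=0$.

*Zero is the only solution.* Suppose that $X=\Pi_PX\ne0$. Let $\gamma_-$ and $\gamma_+$ be the smallest and largest labels with nonzero coefficient.

By (A.7) and (A.8), every label in $Q(X)$ exceeds $\gamma_-$. So $X-Q(X)$ has a nonzero coefficient at $\gamma_-$.

A strict convex combination of two labels of $X$ equals $\gamma_+$ only if both equal $\gamma_+$. Since $\sigma$ is injective, the coefficient of $Q(X)$ at $\sigma(\gamma_+)$ has modulus $|x_{\gamma_+}|^2\neq0$. The coefficient of $X$ there is zero.

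Thus $X-Q(X)$ has at least two nonzero coefficients, and (A.9) fails.

*An approximate solution.* The implicit function theorem gives an analytic solution $X(t)=tI+O(t^2)$ of
$$
X=tI+\Pi_PQ(X).
$$
Since $I=W_0$, it satisfies the first equation of (A.9). We claim that the coefficients of $t^m$ in $X(t)$ and in $Q(X(t))$ involve only labels in $[0,\delta\log_\tau m]$.

This is clear for $m=1$. For $m\ge2$, a term of $Q(X(t))$ arises from labels $\alpha$ and $\beta$ occurring at orders $m_1,m_2\ge1$, with $m_1+m_2=m$. By induction and concavity of the logarithm,
$$
0\le\tau^{-1}\alpha+\tau^{-2}\beta\le\delta\log_\tau(\tau^{-1}m_1+\tau^{-2}m_2)\le\delta\log_\tau m-\delta .
$$
Now (A.7) proves the claim for $Q(X(t))$, and hence for $X(t)$.

At $X(t)$, the second left-hand side in (A.9) is $-(1-\Pi_P)Q(X(t))$. Its labels are nonnegative and lie in $P'\setminus P$. A label in $P'$ with $b<-2H$ is negative. So these labels have $b>2H$ and exceed $2H$. By the claim, they occur only at orders $m>\tau^{2H/\delta}$.

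Finally, $H\le\tau^{j+1}$ gives $2H/\delta\ge H^2$. Taking the auxiliary unknowns at their exact values completes the proof. □

**Lemma A.5.** Suppose that an $L$-flat matrix system has order $N$ and length $O(1)$. Then there are $m=O(1)$ real quadratic forms on $\mathbb R^{r+\kappa}$, with $r=3N\le\kappa=O(N)$, that have exactly one $r$-dimensional isotropic subspace $V_0$. Moreover, there are $r$-dimensional subspaces $V_t$ with $\rho(V_t,V_0)\asymp t$ and $\epsilon(V_t)=O(t^L)$.

**Proof.** Pad all matrices with zeros to size $N\times N$, and enforce the padding by equations $X=AXA'$. Introduce unknowns for partial products, and separate real and imaginary parts. This gives a real $L$-flat system of length $O(1)$ whose terms have the forms $AX$, $AX^T$, $XA$ or $\pm XY$.

We use the following coordinates:

- $w=(w_1,w_2,w_3)\in\mathbb R^{3N}$;
- six vectors $y_i^X,\tilde y_i^X\in\mathbb R^N$, $i=1,2,3$, for each unknown $X$, all collected in one vector $z$;
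- vectors $s$ and $s'$ of the same sizes as $w$ and $z$, respectively.

The first two forms are
$$
|z|^2-s^Tw,\qquad |s|^2+|s'|^2-|z|^2. \tag{A.10}
$$
For each unknown $X$ and each $i\ne j$, take also
$$
w_i^Ty_j^X-w_j^T\tilde y_i^X. \tag{A.11}
$$
Finally, take one form for each matrix equation, obtained by the substitutions
$$
AX\mapsto w_1^TAy_2^X,\quad AX^T\mapsto w_1^TA\tilde y_2^X,\quad XA\mapsto(\tilde y_1^X)^TAw_2,\quad XY\mapsto(\tilde y_1^X)^Ty_2^Y. \tag{A.12}
$$

Let $V$ be isotropic of dimension $3N$. By (A.10), it contains no nonzero vector with $w=0$. So on $V$ the other coordinates are linear functions of $w$, and $w$ is unrestricted.

Let $\{i,j,l\}=\{1,2,3\}$. The part of (A.11) that is bilinear in $(w_i,w_l)$ shows that $y_j^X$ does not depend on $w_l$. The part bilinear in $(w_j,w_l)$ shows the same for $\tilde y_i^X$. Hence $y_j^X=X_jw_j$ and $\tilde y_i^X=\widetilde X_iw_i$, where $X_j=\widetilde X_i^T$ for all $i\ne j$. The three $X_j$ therefore have a common value $X$, and
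$$
y_i^X=Xw_i,\qquad\tilde y_i^X=X^Tw_i. \tag{A.13}
$$
Under (A.13), a form built by (A.12) equals $w_1^TRw_2$, where $R$ is the left-hand side of its equation. Thus the matrices solve the system, and so they vanish. Then $z=0$, and (A.10) gives $s=0$ and $s'=0$. The resulting subspace $V_0$ is indeed isotropic.

Conversely, insert $\mathbf X(t)$ in (A.13). This defines $z=Tw$ with $\|T\|\asymp t$. Put
$$
s=T^Tz,\qquad s'=(I-TT^T)^{1/2}z .
$$
On the resulting graph $V_t$, the forms (A.10) and (A.11) vanish. The remaining forms are $O(t^L)|w|^2$. □

**Lemma A.6.** Let $q_1,\ldots,q_m$ be real quadratic forms on $\mathbb R^{r+\kappa}$, with $r\ge1$, that have a finite nonzero number of $r$-dimensional isotropic subspaces. Let $k\ge\kappa+m$ and $d\ge k+r$. Write $x=(y,v,y')\in\mathbb R^{r+\kappa}\times\mathbb R^{k-\kappa}\times\mathbb R^{d-k-r}$, and put
$$
g(x)=|v|^2+\sum_{s=1}^mv_sq_s(y).
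$$
For an $r$-dimensional $V\subset\mathbb R^{r+\kappa}$, let $B(V)=(V\times\{0\}\times\mathbb R^{d-k-r})^\perp$. Then the $k$-dimensional index spaces of $g$ are exactly the $B(V)$ with $V$ isotropic. Also $\Delta_g(B(V))\le C\epsilon(V)$ for every $V$, where $\epsilon$ refers to the span of the $q_s$.

**Proof.** The second derivative of $g$ in the direction $(\xi,\eta,\zeta)$ is
$$
2|\eta|^2+4\sum_s\eta_sq_s(\xi,y)+2\sum_sv_sq_s(\xi).
$$
It vanishes identically if and only if $\eta=0$ and all $q_s(\xi)=0$. By finiteness, the $q_s$ have no isotropic subspace of dimension greater than $r$. So the $(d-k)$-dimensional isotropic subspaces of $\mathcal Q_g$ are the stated products.

When $\eta=0$ and $\xi\in V$, the derivative is $O(\epsilon(V))|\xi|^2$. Both assertions follow from Lemma A.1. □

Lemmas A.4 and A.5 give forms with $r\le\kappa$ and $\kappa+m\le C_0H$, where $C_0$ is absolute. Consecutive admissible values of $H$ have ratio at most three. For large $k$ we may therefore choose $H$ with $k/(3C_0)\le H\le k/C_0$.

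For $d\ge2k$, Lemma A.6 then gives a $k$-identifiable cubic $g$ with
$$
\rho(B(V_t),B_g)\asymp t,\qquad \Delta_g(B(V_t))=O\big(t^{\tau^{H^2}}\big).
$$
Hence $L(g)\ge\tau^{H^2}\ge2^{ck^2}$. □

### A.4 Proof of Theorem 2

(i) Let $V_1,V_2,\ldots$ be the orthogonal complements of the index spaces, and assume that there is at least one. By finiteness, $r=d-k$ is the largest dimension of an isotropic subspace. Put
$$I_m=V_1\cap\cdots\cap V_m,\qquad S_m=V_1+\cdots+V_m.$$
Since $q(I_m,S_m)=0$ for all $q\in\mathcal Q_g$, the space $(V_{m+1}\cap S_m)+I_m$ is isotropic. Therefore
$$
\dim(V_{m+1}\cap S_m)+\dim I_m-\dim I_{m+1}\le r .
$$
This says that $\dim S_m+\dim I_m$ is nondecreasing in $m$. It starts at $2r$. So the full intersection $I$ has dimension at least $2r-d=d-2k$, and every index space lies in $I^\perp$.

The spaces $V_m\cap I^\perp$ have dimension at most $k$, and codimension $k$ in $I^\perp$. Being finitely many, they have a common complement in $I^\perp$. They therefore lie in one affine chart of the Grassmannian, of dimension at most $k^2$. In that chart, isotropy of the sum with $I$ is a system of equations of degree at most two.

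By Milnor (1964, Theorem 2), the solution set of such a system in $\mathbb R^N$, $N\ge1$, has at most $2\cdot3^{N-1}$ connected components. This gives the bound.

(ii) Let $r\ge1$ and $\kappa=12(r+1)$. Take 24 general complex quadratic forms on $\mathbb C^{r+\kappa}$. The expected dimension of their family of $r$-dimensional isotropic subspaces is $r\kappa-24\binom{r+1}2=0$.

By Debarre and Manivel (1998, Théorèmes 2.1 and 4.3), this family is finite and reduced. Its cardinality $\nu$ is the coefficient of $x_1^{\kappa+r-1}x_2^{\kappa+r-2}\cdots x_r^{\kappa}$ in
$$\prod_{i\le j}(x_i+x_j)^{24}\prod_{i<j}(x_i-x_j).$$
Use antisymmetry, and the identity $(x_i+x_j)^2/(x_ix_j)=|x_i+x_j|^2$ on the unit torus. This gives
$$
\nu=\frac1{r!}\int\prod_{i\le j}|x_i+x_j|^{24}\prod_{i<j}|x_i-x_j|^2,
$$
where the integral is with respect to the uniform probability measure on the torus.

Restrict the integral to the region where $\arg x_i\in[(2i-1)\pi/(4r),\,2i\pi/(4r)]$ for all $i$, and to its images under permutations. These $r!$ regions each have measure $(8r)^{-r}$. On the first of them,
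$$
|x_i+x_j|\ge\sqrt2,\qquad |x_i-x_j|\ge|i-j|/(2r).
$$
Also $\prod_{j\ne i}|i-j|\ge(r-1)!/2^{r-1}\ge\{r/(2e)\}^{r-1}$. Hence
$$
\nu\ge(8r)^{-r}\,2^{6r(r+1)}(4e)^{-r(r-1)}\ge2^{r^2}.
$$

The real and imaginary parts of the forms are 48 real forms on $\mathbb R^{2r+2\kappa}$. The complex span of a real isotropic subspace is isotropic, so it has complex dimension at most $r$. The real isotropic subspaces of dimension $2r$ are therefore exactly the $\nu$ complex ones.

Take $r=\lfloor k/24\rfloor-3$, so that $2\kappa+48\le k$. Lemma A.6, with $2r$ and $2\kappa$ in place of $r$ and $\kappa$, completes the proof. □

### A.5 Proof of Theorem 3

Write $L=L(g)$.

*Upper bound.* Let $f\in\mathcal U_n(g)$ and $R^2=\sum_j\|\widehat A_j-A_j(f)\|_F^2$. The $\widehat A_j$ are unbiased, and $E_fR^2\le C/n$ uniformly in $f$. Also $|\widehat\Psi-\Psi_f|\le R$ and $\Psi_f(B_f)=0$, so $\Psi_f(\widehat B)\le2R$. By (A.1),
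$$
\Psi_g(\widehat B)\le2R+Cn^{-1/2},\qquad\Psi_g(B_f)\le Cn^{-1/2}.
$$
Lemma A.1 and the triangle inequality give $\rho(\widehat B,B_f)\le C(R+n^{-1/2})^{1/L}$. Jensen's inequality gives the bound.

*Lower bound.* Put $u=c_1n^{-1/(2L)}$ with $c_1>0$ small. By Lemma A.1, there is a $B$ with $\rho(B,B_g)=u$ and $\|g-g_B\|_2\le n^{-1/2}/2$. We perturb $g_B$ to make it identifiable.

Let $b_1,\ldots,b_k$ be an orthonormal basis of $B$. The functions $\cos(\lambda b_a^Tx)$, for $\lambda>0$ and $1\le a\le k$, are linearly independent on $\Omega$. The distributional second derivatives of $g_B$ span a finite-dimensional space. Hence, for some $\lambda>0$, that space meets the span of these $k$ cosines only in zero. Put
$$
f(x)=g_B(x)+\eta\sum_{a=1}^k\cos(\lambda b_a^Tx),
$$
with $\eta>0$ so small that $\|f-g\|_2\le n^{-1/2}$. Then $f\in\mathcal F(B)$.

If $f\in\mathcal F(B')$ and $e\perp B'$, then, as distributions,
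$$
e^T\nabla^2g_B\,e=\eta\lambda^2\sum_a(b_a^Te)^2\cos(\lambda b_a^Tx).
$$
Both sides must vanish, so $e\perp B$. Thus $B'=B$ and $f\in\mathcal U_n(g)$.

The Kullback–Leibler divergence between the sample laws under $f$ and $g$ is $n\|f-g\|_2^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator therefore satisfies
$$
E_f\,\rho(\widetilde B,B_f)+E_g\,\rho(\widetilde B,B_g)\ge u/2 .\qquad\square
$$
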